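# When Do the Hazard Rate and Usual Stochastic Orders Coincide for Used Parallel Systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For several baseline distributions, a heterogeneous parallel system dominates a homogeneous one in the usual stochastic order exactly when it does so in the hazard rate order. We ask whether this remains true after both systems have survived to a given age. Let $F$ be the baseline of an exponentiated scale model and put $u(t)=-\log F(e^t)$. Under two shape assumptions on the reversed hazard rate, the equivalence holds at every age, for all scale parameters and all positive exponents, if and only if $u'^2-uu''$ is log-concave. The two hazard rates then cross at most once. Under the same assumptions, the equivalence survives conditioning on every interval if and only if $u''^2-u'u'''$ is log-concave, and the density ratio is then unimodal. Every generalized gamma baseline meets both criteria. The power generalized Weibull baseline with $q\le1$ meets the first, but violates the second when $q<2/\sqrt5$. For these two families we also prove the equivalence at every age between multiple-outlier systems with nested scale parameters.

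## 1 Introduction

A parallel system works as long as one of its components does, so its lifetime is the largest order statistic $X_{n:n}$ of the component lifetimes. With unequal components this distribution is awkward, and it is commonly bounded by that of a system whose components share one scale parameter. Such bounds are calibrated for new systems. A system that has been running for some time has probably lost its weakest components, so the best bound should change with age.

### 1.1 The model

Let $F$ have a positive, infinitely differentiable density $f$ on $(0,\infty)$. Consider two samples of independent lifetimes,
$$X_i\sim F(\lambda_ix)^{\alpha_i},\qquad Y_i\sim F(\lambda x)^{\alpha_i},\qquad i=1,\dots,n,$$
where all parameters are positive and the $\lambda_i$ are not all equal. The ordinary scale model has $\alpha_i=1$. We write
$$X=X_{n:n},\quad Y=Y_{n:n},\quad A=\sum_i\alpha_i,\quad \lambda_{wg}=\prod_i\lambda_i^{\alpha_i/A},\quad\lambda_{\min}=\min_i\lambda_i .$$

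### 1.2 Used systems

Densities, survival functions and hazard rates are denoted by $f_X$, $\bar F_X$ and $r_X$. The relations $X\ge_{st}Y$ and $X\ge_{hr}Y$ mean $\bar F_X\ge\bar F_Y$ and $r_X\le r_Y$, and the second implies the first (Shaked and Shanthikumar, 2007). The residual lifetime at age $x$ is $X^{(x)}=[X-x\mid X>x]$, and $X\ge_{mrl}Y$ means $EX^{(x)}\ge EY^{(x)}$ for all $x\ge0$. For an open interval $I\subseteq(0,\infty)$ we put $X^I=[X\mid X\in I]$. Monotonicity is weak unless called strict. A function is unimodal if it increases and then decreases, either part being allowed to be empty.

Masoumifard (2019) proved, for $\alpha_i\ge1$ and under conditions on $F$, that
$$\lambda\ge\lambda_{wg}\iff X\ge_{hr}Y\iff X\ge_{st}Y.\tag{1}$$
If $\lambda<\lambda_{wg}$, then (1) says nothing about the systems at a later age. We determine, among baselines satisfying assumptions A-1 and A-2 below, exactly when (1) extends to
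$$\lambda\ge\Lambda(x)\iff X^{(x)}\ge_{hr}Y^{(x)}\iff X^{(x)}\ge_{st}Y^{(x)},\qquad x>0,\tag{2}$$
for all parameters. The threshold $\Lambda$ then falls strictly from $\lambda_{wg}$ to $\lambda_{\min}$. Within the same class we determine when the two orders agree on every interval $I$.

Section 3 states these results and applies them to the two families studied by Masoumifard. Section 4 treats the multiple-outlier model. All lemmas and theorems are proved in the Appendix.

## 2 Preliminaries

We work in logarithmic time $t=\log x$. With $\tilde r=f/F$, define
$$u(t)=-\log F(e^t),\qquad v=-u'=x\tilde r(x),\qquad \rho=-\frac{v'}v,\qquad k=\frac vu .$$
Our shape assumptions are the following.

**A-1.** $\rho'>0$, $\rho(-\infty)=0$ and $\rho(\infty)=\infty$.

**A-2.** $\rho'/v$ is increasing.

Conditions (a) and (b) of Masoumifard (2019, Lemma 2.1) say that $\rho$ is non-negative and increasing; they also appear in Kochar and Torrado (2015). Given A-1, assumption A-2 holds whenever $\rho$ is convex.

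The deciding conditions are these.

**(Pu)** $u'^2-uu''=u^2k'$ is log-concave.

**(Pv)** $v'^2-vv''=v^2\rho'$ is log-concave.

They are the differential forms of the third-order Pólya frequency inequality for $u$ and for $v$ (Karlin, 1968). All four conditions are unchanged if $F(x)$ is replaced by $F(x^c)$, $c>0$.

**Lemma 2.1.** *Assume A-1. For each $x>0$, $r_Y(x)$ is strictly increasing in $\lambda$ and equals $r_X(x)$ at exactly one value $\lambda=\Lambda(x)$. The function $\Lambda$ is smooth, and*
$$\lambda_{\min}<\Lambda(x)<\lambda_{wg},\qquad \sup\Lambda=\lambda_{wg},\qquad\Lambda(\infty)=\lambda_{\min}.$$
*Moreover, (1) holds for all $\alpha_i>0$.*

The next lemma is known. It is Theorem 2.1 of Derbazi (2026), and develops ideas of Whitt (1985) and Yu (2009).

**Lemma 2.2.** *Let $Z_1,Z_2$ have positive continuous densities on $(a,b)$, with $a$ finite, and let $\ell=f_{Z_2}/f_{Z_1}$ be unimodal. Then $Z_1\ge_{st}Z_2$, $Z_1\ge_{hr}Z_2$ and $\ell(a+)\ge1$ are equivalent.*

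## 3 Comparison of used heterogeneous and homogeneous systems

The closest earlier results concern new systems.

- For exponential components, Dykstra et al. (1997) obtained $X\ge_{hr}Y$ when $\lambda$ is the arithmetic mean of the $\lambda_i$, and Khaledi and Kochar (2000) when it is the geometric mean. Balakrishnan and Zhao (2013) treated gamma components of shape at most one, and Balakrishnan et al. (2015) generalized exponential components.
- At the arithmetic mean, the density ratio is monotone for exponential components (Kochar and Xu, 2007) and for gamma components of shape at most one (Zhao and Balakrishnan, 2014).
- For exponential components and any $\lambda$, the survival functions cross at most once (Kochar and Xu, 2009). Yu (2016) proved this for every order statistic and deduced the analogue of (1). See Ding et al. (2017) for extremes in the scale model.

One crossing of the survival functions does not limit the crossings of the hazard rates, which is what (2) requires. To our knowledge, the conclusions of the next two theorems are new even for $n\ge3$ exponential components.

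**Theorem 3.1.** *Under A-1 and A-2, the following are equivalent.*

1. *(Pu) holds.*
2. *$\Lambda$ is strictly decreasing for all $n$, $\alpha_i$ and $\lambda_i$.*
3. *For all $n$, $\alpha_i$, $\lambda_i$, $\lambda$ and $x>0$, we have $X^{(x)}\ge_{st}Y^{(x)}$ if and only if $X^{(x)}\ge_{hr}Y^{(x)}$.*
4. *Statement 3 holds whenever $n=2$ and $\alpha_1=\alpha_2$.*

*In that case (2) holds. The hazard rates meet exactly once if $\lambda_{\min}<\lambda<\lambda_{wg}$, and nowhere in $(0,\infty)$ otherwise.*

**Theorem 3.2.** *Under A-1 and A-2, the following are equivalent.*

1. *(Pv) holds.*
2. *$f_Y/f_X$ is unimodal for all $n$, $\alpha_i$, $\lambda_i$ and $\lambda$.*
3. *For all these parameters and every interval $I$, we have $X^I\ge_{st}Y^I$ if and only if $X^I\ge_{hr}Y^I$.*

Taking $I=(x,\infty)$ shows that (Pv) implies (Pu) under A-1 and A-2. In both theorems the proof of necessity uses arbitrarily small exponents. We do not claim necessity for the submodel $\alpha_i=1$.

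**Corollary 3.1.** *Under A-1, A-2 and (Pu), $X\ge_{mrl}Y$ if and only if $EX\ge EY$.*

The hypotheses known to give (1) are not enough for (2), even when $\alpha_i=1$.

**Example 3.1.** The gamma baseline of shape $1/2$ satisfies A-1 and, with strict inequalities, conditions (a)–(c) of Masoumifard (2019, Lemma 2.1). These involve at most three derivatives of $u$. Add $\delta^{7/2}\varphi(t/\delta)$ to $u$, where $\varphi\ne0$ is smooth with compact support. For small $\delta$ all these conditions persist, so (1) holds. However, $\rho''$ takes arbitrarily large negative values near $t=0$ as $\delta\to0$, while $\rho$ and $\rho'$ converge uniformly. Hence the function (8) of the Appendix, with $A=2$, is not increasing. The argument leading to (8) then shows that (2) fails for some system with $n=2$ and $\alpha_1=\alpha_2=1$. ∎

### 3.1 Power generalized Weibull components

The baseline $PGW(p,q)$ has survival function $\exp\{1-(1+x^p)^{1/q}\}$, where $p,q>0$.

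**Lemma 3.1.** *For $PGW(p,q)$ with $q\le1$, A-1 and (Pu) hold, $\rho$ is convex, and $k-\rho$ is increasing. If $q<2/\sqrt5$, then (Pv) fails.*

Combining this with Theorems 3.1 and 3.2 gives the following.

**Theorem 3.3.** *For the baseline $PGW(p,q)$ with $q\le1$, (2) holds for all scale parameters and all $\alpha_i>0$. If $q<2/\sqrt5$, there are parameters and an interval $I$ for which $X^I\ge_{st}Y^I$ holds but $X^I\ge_{hr}Y^I$ does not.*

The two criteria are therefore different, and (2) can hold without a unimodal density ratio.

### 3.2 Exponentiated generalized gamma components

The baseline $GG(\gamma,\beta)$ has density proportional to $x^{\beta-1}e^{-x^\gamma}$. It includes all gamma and Weibull distributions.

**Lemma 3.2.** *For $GG(\gamma,\beta)$ with any $\gamma,\beta>0$, A-1 and (Pv) hold, $\rho$ is convex, and $\rho'/(v\rho)$ is increasing.*

**Theorem 3.4.** *For every generalized gamma baseline, all scale parameters and all $\alpha_i>0$, the ratio $f_Y/f_X$ is unimodal and (2) holds. On every interval $I$, $X^I\ge_{st}Y^I$ is equivalent to $X^I\ge_{hr}Y^I$.*

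This follows from Lemma 3.2 and Theorems 3.1 and 3.2. Masoumifard's equivalence for this family is the case $I=(0,\infty)$, $\beta\le\gamma$, $\alpha_i\ge1$.

By (2), the choice $\lambda=\Lambda(x)$ gives the best bounds of the form $r_Y$ and $\bar F_{Y^{(x)}}$ for a system of age $x$. It is found by solving one monotone equation.

**Example 3.2.** Take two exponential components with rates $1$ and $4$. Then $\lambda_{wg}=2$, while $\Lambda(1)\approx1.280$. The probability $P(X>3\mid X>1)$ is about $0.131$. The lower bound from $\lambda_{wg}$ is about $0.020$, and that from $\Lambda(1)$ is about $0.089$. ∎

## 4 Used systems in the multiple-outlier model

For two arbitrary heterogeneous systems, the orders can differ already at age zero (Masoumifard, 2019, Section 4). They agree for new systems with two component types and nested scale parameters, as Zhao and Balakrishnan (2012) proved in the exponential case. Zhao and Balakrishnan (2015) studied gamma components. Masoumifard (2019) covered $PGW(p,q)$ with $q\le1$ and $GG(\gamma,\beta)$ with $\beta\le\gamma$. This equivalence also persists with age.

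**Theorem 4.1.** *Let $F$ be any generalized gamma distribution, or $PGW(p,q)$ with $q\le1$. Let $1\le n_1<n$, $\alpha_i>0$ and $0<\lambda\le\mu\le\mu^*\le\lambda^*$. Let $X$ and $Y$ be the maxima of independent lifetimes with*
$$X_i\sim F(\lambda x)^{\alpha_i},\quad Y_i\sim F(\mu x)^{\alpha_i}\quad(i\le n_1),$$
$$X_i\sim F(\lambda^*x)^{\alpha_i},\quad Y_i\sim F(\mu^*x)^{\alpha_i}\quad(i>n_1).$$
*Then, for each $x>0$,*
$$r_X(x)\le r_Y(x)\iff X^{(x)}\ge_{hr}Y^{(x)}\iff X^{(x)}\ge_{st}Y^{(x)}.$$
*Unless $(\lambda,\lambda^*)=(\mu,\mu^*)$, the hazard rates meet at most once in $(0,\infty)$.*

## Appendix

### Notation and basic identities

Assume A-1 and put $d=k-\rho$. Since $v$ decreases to $0$, Tonelli's theorem gives
$$u(t)d(t)=\int_t^\infty v(s)\{\rho(s)-\rho(t)\}\,ds=\int_t^\infty u\rho'>0 .$$
Hence $k'=kd>0$ and $k(\infty)=\infty$. L'Hôpital's rule gives $k(-\infty)=0$. Under A-2 the last integral is at least $(\rho'/v)(t)\int_t^\infty uv=\rho'u^2/(2v)$, so
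$$\rho'\le2k'.\tag{3}$$

Define $\Phi$, $R$ and $Q$ on $(0,\infty)$ by
$$\Phi(k)=k\rho,\qquad R(\rho)=\rho',\qquad Q(y)=y^2-R(y).$$
Then $v''=vQ(\rho)$, and
$$\Phi'(k)=\rho+\frac{\rho'}d=-\{\log(u^2k')\}',\qquad Q'(\rho)=2\rho-\frac{\rho''}{\rho'}=-\{\log(v^2\rho')\}'.$$
Thus (Pu) means that $\Phi$ is convex, and (Pv) means that $Q$ is convex. Also
$$\Big(\rho+\frac{\rho'}d\Big)'=\frac{\rho'}d\Big(\frac{\rho''}{\rho'}+\frac{\rho'}d-\rho\Big).\tag{4}$$

Let a subscript $i$ denote evaluation at $t+\log\lambda_i$, and put
$$U=\sum\alpha_iu_i,\quad V=\sum\alpha_iv_i,\quad W=\sum\alpha_iv_i\rho_i,\quad K=\frac VU,\quad\bar\rho=\frac WV .$$
The variable $\log X$ has density $Ve^{-U}$. Its hazard rate $H$ and the logarithmic derivative $L$ of its density satisfy
$$H=\frac V{e^U-1},\qquad L=V-\bar\rho,\qquad H'=H(L+H).\tag{5}$$
The last identity is the one behind the method of Glaser (1980). Put $C=V+H=V/(1-e^{-U})$, so that $H<K<C$. Under (Pu), Jensen's inequality with weights $\alpha_iu_i/U$ gives
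$$K\bar\rho=W/U\ge\Phi(K).\tag{6}$$

For the distribution $F^A$ we denote these functions by $H_A$, $L_A$ and $C_A$. We have $H_A'/H_A=C_A-\rho>0$ and $H_A=k\,Au/(e^{Au}-1)$. So $H_A$ increases from $0$ to $\infty$.

### Proofs for Sections 2 and 3

**Proof of Lemma 2.1.** Since $xr_Y(x)=H_A(t+\log\lambda)$, the function $\Lambda$ exists, is smooth, and is determined by
$$H_A(z)=H(t),\qquad z=t+\log\Lambda(e^t).$$
Define $z_0$ by $Au(z_0)=U$. As a function of $u$, $v$ has derivative $\rho$ and is strictly concave. Hence $V<Av(z_0)$, which is the star ordering of the two maxima (compare Kochar and Xu, 2009). Together with the strict convexity of $u$, this gives
$$z<z_0<t+\log\lambda_{wg}.\tag{7}$$

Suppose $\lambda_1=\lambda_{\min}$. Then $K>k_1$ and $U<Au_1$, so $H=KU/(e^U-1)$ exceeds $H_A(t+\log\lambda_1)$. Thus $\Lambda>\lambda_{\min}$. From $Au(z_0)\ge\alpha_1u_1$ we get $\int_{t+\log\lambda_1}^{z_0}k\le\log(A/\alpha_1)$. Since $k\to\infty$, it follows that $\Lambda(\infty)=\lambda_{\min}$.

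If $X\ge_{st}Y$, then $U(t)\ge Au(t+\log\lambda)$ for all $t$. As $t\to-\infty$, $\{u(t+c)-u(t)\}/v(t)\to-c$, because $\rho\to0$. Hence $\lambda\ge\lambda_{wg}$. With (7) this proves (1), and the choice $\lambda=\sup\Lambda$ gives $\sup\Lambda=\lambda_{wg}$. ∎

**Proof of Lemma 2.2.** The usual stochastic order clearly forces $\ell(a+)\ge1$. Assume this inequality. Then $\ell-1$ changes sign at most once, from $+$ to $-$, so $S=\bar F_{Z_2}/\bar F_{Z_1}\le1$. On the increasing part of $\ell$ we have $\ell\ge1\ge S$. On the decreasing part, $S(x)=E[\ell(Z_1)\mid Z_1>x]\le\ell(x)$. Hence $S'=r_{Z_1}(S-\ell)\le0$, which is the hazard rate order. ∎

**Proof of Theorem 3.1.**

*1 ⇒ 2.* Fix $t$, let $z$ be as above, and write $h=H(t)$, $U_0=Au(z)$, $V_0=Av(z)$ and $K_0=k(z)$. By (7), $U_0>U$. Since $V=h(e^U-1)$ and $V_0=h(e^{U_0}-1)$,
$$0<K_0-K=h\int_0^1(e^{yU_0}-e^{yU})\,dy<h\,(e^{U_0}-e^U)\int_0^1y\,dy=\frac{V_0-V}2 .$$
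By (3), the function $\Phi(\kappa)/\kappa$ has derivative at most $2$. So (6) yields
$$\bar\rho\ge\frac{\Phi(K)}K\ge\rho(z)-2(K_0-K)>\rho(z)-(V_0-V).$$
This says that $L(t)<L_A(z)$. By (5),
$$z'=\frac{L(t)+h}{L_A(z)+h}<1,$$
so $\Lambda$ is strictly decreasing.

*2 ⇒ 3.* If $X^{(x)}\ge_{st}Y^{(x)}$, differentiating the residual survival functions at zero gives $r_X(x)\le r_Y(x)$. Then $\lambda\ge\Lambda(x)\ge\Lambda(y)$ for all $y\ge x$, which is the hazard rate order. This proves (2). The statement about meeting points follows from Lemma 2.1.

*3 ⇒ 4* is trivial.

*4 ⇒ 1.* Only A-1 is used here. Fix a system for which the orders agree for all $\lambda$ and $x$. We first show that its $\Lambda$ is decreasing.

Otherwise, by Lemma 2.1, there is $x_1$ such that $\Lambda$ attains a maximum $\lambda^\circ>\Lambda(x_1)$ on $[x_1,\infty)$. Choose $x_1<x_2<x_3$ so that $\Lambda$ is bounded away from $\lambda^\circ$ on $[x_1,x_2]\cup[x_3,\infty)$. For $\lambda=\lambda^\circ$, the integral $\int_{x_1}^y(r_Y-r_X)$ has a positive lower bound on $y\in[x_2,x_3]$. It remains positive there for $\lambda$ slightly below $\lambda^\circ$, and the integrand is positive on the rest of $[x_1,\infty)$. For this $\lambda$ the usual stochastic order holds at age $x_1$ and the hazard rate order fails, a contradiction.

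Now take $\alpha_1=\alpha_2=A/2$ and $\lambda_{1,2}=e^{\pm\varepsilon}$. For fixed $t$, Taylor expansion gives
$$\log H-\log H_A=\tfrac12\varepsilon^2(\rho^2-\rho'-C_A\rho)+o(\varepsilon^2).$$
Since $(\log H_A)'=C_A-\rho$, the increasing functions $-2\varepsilon^{-2}\log\Lambda(e^t)$ converge pointwise to
$$\rho+\frac{\rho'}{C_A-\rho}.\tag{8}$$
So (8) is increasing. As $A\to0$ we have $C_A\to k$, and therefore $\Phi'(k)$ is increasing. ∎

**Proof of Theorem 3.2.** The function $L_A=Av-\rho$ has negative derivative and tends to $-\infty$, and $L(t)\le L_A(t+\log\lambda_{\min})$. So $L_A(\zeta)=L(t)$ defines a smooth function $\zeta(t)$. The derivative of $f_Y/f_X$ at $e^t$ has the sign of $\zeta(t)-t-\log\lambda$.

*1 ⇒ 2.* It suffices to show $\zeta'\le1$, that is, $L'(t)\ge L_A'(\zeta)$. Since $Q$ is convex, Jensen's inequality gives
$$L'=-V\bar\rho-\bar\rho^2+\sum_i\frac{\alpha_iv_i}VQ(\rho_i)\ge-V\bar\rho-R(\bar\rho).$$
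With $\psi(y)=\{L(t)+y\}y+R(y)$, this reads $L'(t)\ge-\psi(\bar\rho)$, whereas $L_A'(\zeta)=-\psi(\rho(\zeta))$. Assumption A-2 says that $y+R'(y)\ge0$. Hence $\psi'(y)\ge L+y\ge V>0$ for $y\ge\bar\rho$. It remains to show $\rho(\zeta)\ge\bar\rho$.

As $Q$ is convex and $Q(y)<y^2$, the ratio $Q(y)/y$ is increasing. As a function of $v$, $v\rho$ has derivative $Q(\rho)/\rho$, so it is concave. Define $\zeta_0$ by $Av(\zeta_0)=V$. Jensen's inequality gives $\bar\rho\le\rho(\zeta_0)$, so $L\ge L_A(\zeta_0)$ and $\zeta\le\zeta_0$. Therefore $\rho(\zeta)-\bar\rho=Av(\zeta)-V\ge0$.

*2 ⇒ 3.* Conditioning on $I$ multiplies the density ratio by a constant, so Lemma 2.2 applies.

*3 ⇒ 1.* Suppose $\zeta'(t_0)>1$, and take $\log\lambda=\zeta(t_0)-t_0$. Then $f_Y/f_X$ decreases strictly on some interval $[x_1,x_0]$, where $x_0=e^{t_0}$, and increases strictly just after $x_0$. Take $I=(x_1,x_2)$ with $x_2$ slightly larger than $x_0$. The conditional density ratio is then below $1$ on $[x_0,x_2)$. It crosses $1$ once, from above, so $X^I\ge_{st}Y^I$. But it is strictly increasing on $(x_0,x_2)$, so the hazard rate order fails there.

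Thus $\zeta(t)-t$ is decreasing for every system. For the two-component system used in (8),
$$L-L_A=\tfrac12\varepsilon^2\{AvQ(\rho)+\rho'Q'(\rho)\}+o(\varepsilon^2),\qquad L_A'=-(Av\rho+\rho').$$
Letting $\varepsilon\to0$ shows that $\{AvQ(\rho)+\rho'Q'(\rho)\}/(Av\rho+\rho')$ is increasing. Letting $A\to0$ shows that $Q'$ is increasing. ∎

**Proof of Corollary 3.1.** The means are finite because $k\to\infty$. By Theorem 3.1, $\bar F_Y/\bar F_X$ is unimodal. Apply Lemma 2.2 to the densities $\bar F_X/EX$ and $\bar F_Y/EY$. Their hazard rates are the reciprocals of the mean residual lives, and $\ell(0+)=EX/EY$. ∎

**Proof of Lemma 3.1.** We may take $p=1$. Put $\theta=1/q\ge1$, $y=e^t$, $s=y/(1+y)$, $l=\log(1+y)$, and
$$\xi=e^{\theta l}-1,\quad \eta=\xi'=\theta s(1+\xi),\quad B=\frac{\eta'}\eta=1+(\theta-1)s,\quad J=\frac\eta{1-e^{-\xi}} .$$
Then $v=Je^{-\xi}$, $\rho=J-B$ and $J'=J(B-v)$. Consequently
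$$\rho'=B\rho+N,\qquad N=B^2-B'-Jv=1+(\theta-1)s+\theta(\theta-1)s^2-Jv .$$

We show that $N$ is increasing. Since $\theta\coth(\theta l/2)$ increases in $\theta$,
$$J+v=\eta\coth\frac\xi2\ge\frac{2\eta}\xi=s\Big(\theta+\theta\coth\frac{\theta l}2\Big)\ge2+(\theta-1)s.\tag{9}$$
Hence $(Jv)'=Jv(2B-J-v)\le(\theta-1)sJv$.

Next, $Jv=\eta^2/\{4\sinh^2(\xi/2)\}$, where $4\sinh^2(\xi/2)\ge\xi^2(1+\xi^2/12)$. Also
$$\frac{\eta^2}{1-s}=4(1+\xi)^2\theta^2\sinh^2\frac l2\le4(1+\xi)^2\sinh^2\frac{\theta l}2=(1+\xi)\xi^2 .$$
Therefore
$$\frac{Jv}{1-s}\le\frac{1+\xi}{1+\xi^2/12}\le\frac{1+3\xi}{1+\xi}\le1+2\theta s .$$
The middle inequality reduces to $1-11\xi/12+\xi^2/4\ge0$. The last reduces to $\eta\ge\xi$, which is contained in (9). It follows that
$$N'=(\theta-1)s(1-s)(1+2\theta s)-(Jv)'\ge0 .$$
Since $N(-\infty)=0$, we also have $N\ge0$.

By (9), $2J=\eta+J+v\ge\theta s+2+(\theta-1)s>2B$, so $\rho>0$. Thus
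$$\rho'\ge B\rho>0,\qquad\rho''\ge B\rho'>0,$$
and the limits in A-1 are immediate. From $u>e^{-\xi}$ we get $k<J$, that is, $d<B$. So $\rho'/d>\rho$, and (4) gives (Pu).

Wherever $d'=kd-\rho'\le0$, we have $d''=kd^2+kd'-\rho''\le\rho'(d-B)<0$. After such a point $d'$ would be negative and decreasing, contradicting $d>0$. Hence $d$ is increasing.

Finally, expansion at $y=0$ gives
$$\rho=\frac y2+\frac{8\theta^2-7}{12}y^2+O(y^3),\qquad Q'(\rho)=-1+\frac{10-8\theta^2}3\,y+O(y^2).$$
So (Pv) fails when $\theta^2>5/4$. ∎

**Proof of Lemma 3.2.** We may take the gamma baseline of shape $\nu=\beta/\gamma$. With $y=e^t$,
$$\frac\nu v=\sum_{j\ge0}\frac{y^j}{(\nu+1)\cdots(\nu+j)},\qquad\rho=v+y-\nu,\qquad\rho'=y-v\rho .$$
So $\rho$ and $\rho'$ are the mean and variance of a non-degenerate power series distribution, and A-1 follows. Put
$$p=\frac{\rho'}y\in(0,1),\qquad c=1+\rho-\frac{\rho'}\rho,\qquad b=\frac{c(1+\rho)}y,\qquad\phi=\frac{2p^2}{1+p}.$$
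Differentiation gives
$$\{\log(v\rho)\}'=1-c,\quad p'=(1-p)c,\quad\frac{\rho''}{\rho'}=1+\frac{(1-p)c}p,\quad c'=2\rho'-\frac{yc}\rho.\tag{10}$$
As $y\to0$, the series gives $p\to p_0=1/(\nu+1)$ and
$$\rho=p_0y+p_0^2\,\frac{1-p_0}{1+p_0}\,y^2+O(y^3).$$
Hence $c\to0$ and $b-\phi\to0$.

A function that tends to $0$ at $-\infty$, and has positive derivative wherever it is non-positive, must be positive. By (10) this applies to $c$. Thus $\rho''/\rho'>1>\{\log(v\rho)\}'$, so $\rho$ is convex and $\rho'/(v\rho)$ is increasing.

We apply the same principle to $b-\phi$. We have $b'=2p(1+\rho)-c(1+\rho)/\rho+cp-b$. The identity $yp=\rho(1+\rho-c)$ gives $1/c=1/(1+\rho)+p/(b\rho)$, and so
$$\frac{b'}c=4p-\frac b{1+\rho}+\frac{1+\rho}\rho\Big(\frac{2p^2}b-1-p\Big).$$
Wherever $b\le\phi$, the bracket is non-negative, and
$$\frac{b'}c>4p-\phi=\frac{4p+2p^2}{1+p}>\frac{(1-p)(4p+2p^2)}{(1+p)^2}=\frac{\phi'}c .$$
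Hence $b>\phi$ everywhere. By (10),
$$\Big(\frac{\rho''}{\rho'}\Big)'=\frac{1-p}{p^2}(pc'-c^2)=\frac{1-p}{p^2}\,y\,(2p^2-b)<2\rho'\,\frac{1-p}{1+p}<2\rho',$$
which proves (Pv). ∎

### Proofs for Section 4

**Lemma A.1.** *Assume A-1 and (Pu), and let $\rho$ be convex.*

*(i) Every system, homogeneous or not, satisfies $\Phi(C)<C(V+\bar\rho)$.*

*(ii) Assume in addition that either (a) $d$ is increasing, or (b) (Pv) holds and $\rho'/(v\rho)$ is increasing. For the distribution $F^A$, put $M=(\rho'+V\rho)/(C-\rho)$. Then*
$$\mathcal T(\kappa):=(\rho-V)\kappa-(H-\kappa)M\le\Phi(\kappa),\qquad0<\kappa\le H.$$

**Proof.** (i) We have $k''=kg$, where $g=d(k+d)-\rho'$ and
$$g'=(k+2d)g-2d^3-\rho''.$$
If $g\le0$ at some point, then $g$ is negative and decreasing afterwards, contradicting $k'>0$. So $k''>0$. Since $k^2-\Phi(k)=k'$, the function $\kappa^2-\Phi(\kappa)$ is strictly increasing. Also $CH=K^2U^2/\{4\sinh^2(U/2)\}\le K^2$. By (6),
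$$\Phi(C)<C^2-K^2+\Phi(K)\le C^2-CH+K\bar\rho\le C(V+\bar\rho).$$

(ii) *Case (a).* The claim is trivial if $V\ge\rho$. Otherwise rescale $t$ so that $k=1$ at the point considered. Then $U=V<\rho<1$, $d=1-\rho$, and $m:=\rho'/d\le1$ because $d'\ge0$. Moreover $H\ge1-U/2$ and $C\le1+3U/5$.

The tangent to $\Phi$ at $1$ is $T(\kappa)=\rho\kappa-(1-\kappa)m$, which vanishes at $\kappa_*=m/(\rho+m)$. We have
$$T(H)-\mathcal T(H)=UH-(1-H)m>0 .$$
As $\mathcal T(H)>0$, this also shows $\kappa_*<H$. Next,
$$\Big(\frac H{\kappa_*}-1\Big)M\ge\Big(\rho-U+\frac{Ud}2\Big)\frac{d+U\rho}{d+3U/5}\ge\rho-U .$$
The last step follows from $d^2/2\ge(\rho-U)(3/5-\rho)$. This is trivial for $\rho\ge3/5$, and otherwise follows from $15\rho^2-16\rho+5>0$.

Thus the increasing affine function $\mathcal T$ is non-positive on $(0,\kappa_*]$ and at most $T$ on $[\kappa_*,H]$. Since $\Phi\ge\max(0,T)$, the claim follows.

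*Case (b).* Let $t_0$ be the point considered. Since $\kappa\le H<k$, we have $\kappa=k(t_0-\delta)$ for some $\delta>0$. Let a subscript "$-$" denote evaluation at $t-\delta$, and put $\Delta=\rho-\rho_-$ and $E=\Delta-V$. The claim is
$$E\le(H/k_--1)M\quad\text{at }t_0,\tag{11}$$
so we may assume $E(t_0)>0$. As $E'=\rho'-\rho_-'+V\rho>0$, we have $E>0$ on $[t_0,\infty)$.

The functions $N=u_--v_-/H$ and $D=(1-e^{-U})(C-\rho)$ vanish at $\infty$, and
$$N'=-\frac{v_-E}H,\qquad D'=-(1-e^{-U})(\rho'+V\rho).$$
Hence $\{\log(N'/D')\}'=E+E'/E-\{\log(\rho'+V\rho)\}'$. Since $V\rho/\rho'$ decreases, $\{\log(\rho'+V\rho)\}'\le R'(\rho)$. Since $E<\Delta<\rho$ and $R''\le2$,
$$E+\frac{E'}E\ge\Delta+\frac{R(\rho)-R(\rho-\Delta)}\Delta\ge R'(\rho).$$
So $N'/D'$ increases on $[t_0,\infty)$. Integrating gives $N/D\ge N'/D'$ at $t_0$, which is (11). ∎

**Proof of Theorem 4.1.** By Lemmas 3.1 and 3.2, and because (Pv) implies (Pu), both parts of Lemma A.1 apply.

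Let $A_1,A_2$ be the sums of the exponents in the two groups. For $s\le t$, put $U=A_1u(s)+A_2u(t)$, and regard $V,W,H,L,C$ likewise as functions of $(s,t)$. Subscripts $1$ and $2$ on baseline functions denote evaluation at $s$ and $t$.

*Claim.* If $s_X\le s_Y\le t_Y\le t_X$, the two pairs are distinct, and $H(s_X,t_X)=H(s_Y,t_Y)=h$, then $L(s_X,t_X)<L(s_Y,t_Y)$.

By (5), the claim implies that $r_X-r_Y$ has negative derivative at each of its zeros, unless the systems coincide. The theorem then follows as in the proof of Theorem 3.1.

*Step 1: a level curve.* With $\pi_i=A_iv_i/V$,
$$\partial_s\log H=\pi_1(C-\rho_1),\quad\partial_t\log H=\pi_2(C-\rho_2),\quad\partial_t\log C=\pi_2(H-\rho_2).$$
Since $C>K\ge k_1>\rho_1$, $H$ is strictly increasing in $s$. In particular $t_Y<t_X$. Wherever $C\le\rho_2$, the function $C-\rho_2$ is strictly decreasing in $t$. So $H(s,\cdot)$ increases while $C>\rho_2$, and decreases strictly afterwards.

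Let $t_*$ be the first point of $[t_Y,t_X]$ with $H(s_X,t_*)=h$. For $t\in[t_Y,t_*]$ we have
$$H(s_X,t)\le h\le H(s_Y,t),$$
where the second inequality uses unimodality and $H(s_Y,t_X)\ge h$. Thus $H(s(t),t)=h$ defines a smooth curve from $(s_Y,t_Y)$ to $(s_X,t_*)$, with $s_X\le s(t)\le s_Y$. For $t<t_*$ we have $C>\rho_2$ on this curve, because $H(s(t),t_X)\ge h$.

*Step 2: $L$ decreases strictly along the curve.* Let $t_Y<t<t_*$, and let dots denote derivatives along the curve. Let $\tilde Q$ be the affine function that agrees with $Q$ at $\rho_1$ and $\rho_2$. From $A_1v_1(C-\rho_1)\dot s+A_2v_2(C-\rho_2)=0$ we obtain
$$\dot U=-A_2v_2\frac{\rho_2-\rho_1}{C-\rho_1}<0,\qquad\dot V=C\dot U,\qquad\dot W=\tilde Q(C)\dot U .$$
Therefore
$$\dot L=\frac{\dot U}V\{C(V+\bar\rho)-\tilde Q(C)\}.$$

Let $T_i$ be the tangent to $\Phi$ at $k_i$. The formula for $\Phi'$ gives $T_i(\rho_i)=Q(\rho_i)$. Convexity gives $T_1\ge T_2$ to the left of $k_1$, so $\tilde Q(\rho_1)\ge T_2(\rho_1)$, while $\tilde Q(\rho_2)=T_2(\rho_2)$. Since $C>\rho_2$, it follows that $\tilde Q(C)\le T_2(C)\le\Phi(C)$. Lemma A.1(i) now gives $\dot L<0$.

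*Step 3: if $t_*<t_X$, then $L(s_X,t_X)<L(s_X,t_*)$.* Put
$$O(s)=e^{A_1u(s)}-1,\qquad S(t)=1-e^{-A_2u(t)},$$
so that $O+S=e^{A_1u(s)}(1-e^{-U})$. To a positive function $\psi$ attach the point $P[\psi]=(-\psi'/\psi,\ \psi''/\psi)$, where a prime now means $\partial_s+\partial_t$. Then $P[O+S]$ is the convex combination of $P[O]$ and $P[S]$ with weights proportional to $O$ and $S$. By (5),
$$P[O+S]=\big(H+A_1v_1,\ (H+A_1v_1)^2+A_1v_1\rho_1-H(L+H)\big).$$
Fix $s=s_X$. This point has the same abscissa at $t_*$ and $t_X$, and we must show that its ordinate is larger at $t_X$.

Write $\kappa=C_{A_1}(s)$ and $G=H_{A_2}$. Then
$$P[O]=\big(\kappa,\ \kappa(A_1v_1+\rho_1)\big),\qquad P[S]=(G,\,-GL_{A_2}).$$
The common abscissa equals $\kappa+(G-\kappa)S/(O+S)$. Here $G$ increases strictly in $t$ and $S/(O+S)$ decreases strictly. Equality at $t_*$ and $t_X$ is therefore impossible if $G(t_*)\le\kappa$. So $G>\kappa$ on $[t_*,t_X]$.

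Differentiation shows that the tangent to the curve $t\mapsto P[S]$ is the line $\mathcal T$ of Lemma A.1(ii) with $A=A_2$. At abscissa $\kappa$ its height is at most $\Phi(\kappa)$. By Lemma A.1(i), applied to the first group alone, the ordinate of $P[O]$ exceeds $\Phi(\kappa)$. Each of these tangents thus passes strictly below $P[O]$.

Hence the slope of the segment from $P[O]$ to $P[S]$ increases strictly on $[t_*,t_X]$. The point $P[O+S]$ lies on this segment, to the right of $P[O]$, so its ordinate is larger at $t_X$.

Since $t_Y<t_X$, at least one of Steps 2 and 3 gives a strict inequality, and the claim follows. ∎

## References

Balakrishnan, N., Haidari, A., Masoumifard, K. (2015). Stochastic comparisons of series and parallel systems with generalized exponential components. *IEEE Trans. Reliab.* 64, 333–348.

Balakrishnan, N., Zhao, P. (2013). Hazard rate comparison of parallel systems with heterogeneous gamma components. *J. Multivariate Anal.* 113, 153–160.

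Derbazi, Z. (2026). Stochastic ordering under weaker likelihood-ratio shape conditions. arXiv:2605.11973.

Ding, W., Yang, J., Ling, X. (2017). On the skewness of extreme order statistics from heterogenous samples. *Comm. Statist. Theory Methods* 46, 2315–2331.

Dykstra, R., Kochar, S., Rojo, J. (1997). Stochastic comparisons of parallel systems of heterogeneous exponential components. *J. Statist. Plann. Inference* 65, 203–211.

Glaser, R. E. (1980). Bathtub and related failure rate characterizations. *J. Amer. Statist. Assoc.* 75, 667–672.

Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press.

Khaledi, B.-E., Kochar, S. (2000). Some new results on stochastic comparisons of parallel systems. *J. Appl. Probab.* 37, 1123–1128.

Kochar, S., Torrado, N. (2015). On stochastic comparisons of largest order statistics in the scale model. arXiv:1506.03258.

Kochar, S., Xu, M. (2007). Stochastic comparisons of parallel systems when components have proportional hazard rates. *Probab. Engrg. Inform. Sci.* 21, 597–609.

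Kochar, S., Xu, M. (2009). Comparisons of parallel systems according to the convex transform order. *J. Appl. Probab.* 46, 342–352.

Masoumifard, K. (2019). Equivalence of the hazard rate and usual stochastic orders for parallel systems. arXiv:1912.00798.

Shaked, M., Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

Whitt, W. (1985). Uniform conditional variability ordering of probability distributions. *J. Appl. Probab.* 22, 619–633.

Yu, Y. (2009). Stochastic ordering of exponential family distributions and their mixtures. *J. Appl. Probab.* 46, 244–254.

Yu, Y. (2016). On stochastic comparisons of order statistics from heterogeneous exponential samples. arXiv:1607.06564.

Zhao, P., Balakrishnan, N. (2012). Stochastic comparisons of largest order statistics from multiple-outlier exponential models. *Probab. Engrg. Inform. Sci.* 26, 159–182.

Zhao, P., Balakrishnan, N. (2014). A stochastic inequality for the largest order statistics from heterogeneous gamma variables. *J. Multivariate Anal.* 129, 145–150.

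Zhao, P., Balakrishnan, N. (2015). Comparisons of largest order statistics from multiple-outlier gamma models. *Methodol. Comput. Appl. Probab.* 17, 617–645.
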